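# Full throttle and resonance in the minimum time control problem of an electric vehicle with a flexible drive train

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when full throttle is time-optimal for an electric vehicle whose motor drives it through a chain of inertias and shafts. Without aerodynamic drag and state constraints, we prove that it is optimal for every distance if the gain from voltage to speed never rises faster than 10 dB per decade. This holds in every order, and the constant is sharp. For purely elastic shafts, we determine the asymptotics of the least modal damping ratio which guarantees the same conclusion in order $n$: it is $1/\sqrt2-(1/4+o(1))\sqrt{(\log n)/n}$. Under the slope condition, optimality persists with a nonlinear drag whose Lipschitz constant is below an explicit bound, provided the full throttle trajectory is admissible. The main tool is an identity which gives a test for the positivity of a step response in terms of the gain alone.

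**Mathematics Subject Classification.** 49K15, 49J30, 93C80, 44A10.

**Keywords.** Minimum time; switching function; external positivity; electric car.

## Introduction

This article concerns the shortest time in which an electric car can cover a given distance. In [3], Cots studies this problem for a direct current motor rigidly coupled to the car, and builds by homotopy a synthesis with respect to the bounds on current and speed. The construction starts from one fact: when these bounds are inactive, the full throttle trajectory $\gamma_+$, given by $u\equiv1$, is optimal. This is not evident, because the inductance makes the speed oscillate. It is checked in [3, Section 2.5] for one car, on a plot of the switching function. We ask whether it remains true when the drive train is flexible, and which property of the drive train ensures it.

We insert $N-1$ shafts between the rotor and the car, and refer all quantities to the linear motion. The states are the current $I$, the speeds $v_1,\dots,v_N$, the deflections $e_1,\dots,e_{N-1}$ and the position $\alpha$:

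$$
L\dot I=-RI-Kv_1+Vu,\qquad M_j\dot v_j=f_{j-1}-f_j-d_jv_j,\qquad \dot e_j=v_j-v_{j+1},\qquad \dot\alpha=v_N. \tag{1}
$$

Here $|u|\le1$, and the forces are

$$
f_0=KI,\qquad f_j=k_je_j+b_j\dot e_j\quad(1\le j<N),\qquad f_N=F+D(v_N).
$$

The constants $L,R,K,V,M_j,k_j$ are positive, the damping coefficients $b_j,d_j$ and the rolling friction $F$ are nonnegative, and $D$ is the aerodynamic drag. We call $n=2N$ the *order* of the drive train, and we call the drive train *elastic* if all the $b_j$ vanish. The model of [3] is the case $N=1$, $d_1=0$, with quadratic drag.

Suppose first that $D=0$ and that there is no state constraint. Let $H$ be the transfer function from $u$ to $v_N$. We obtain the following answers.

- Full throttle is always optimal in order 2, but one elastic shaft can destroy this property (Proposition 3.2).
- In any order, it is optimal for all distances if $|H(\mathrm iy)|/\sqrt y$ is nonincreasing for $y>0$ (Theorem 2.2). With any larger power of $y$ in place of $\sqrt y$, the optimal control can have arbitrarily many switchings (Theorem 2.4).
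- For elastic drive trains, it suffices that all modes have damping ratio at least $1/\sqrt2$. No smaller constant works in all orders, and the gap in order $n$ is asymptotic to $\frac14\sqrt{(\log n)/n}$ (Theorem 3.3).

These questions reduce to the *external positivity* of $H(s)/s$, that is, to the nonnegativity of its inverse Laplace transform. No general characterization of this property is known [10]. Sufficient conditions on the poles and zeros are given in [13, 6, 1]. More recent tests use invariant second-order cones [4] or logarithmic complete monotonicity [11]. The latter test fails in high order for repeated modes of any fixed damping ratio below 1 (Remark 2.3). To our knowledge, neither the condition on the slope of the gain nor the sharp damping threshold was known. For the different problem of time-optimal rest-to-rest motion with one flexible mode, see [7].

Section 1 states the problem and identifies its switching function. Section 2 proves the slope criterion and its sharpness, and Section 3 treats the critical damping. Section 4 restores the drag and returns to the car of [3]. Section 5 concludes.

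## 1. The drive train and the minimum time problem

### 1.1. Preliminaries

A real polynomial is *Hurwitz* if its zeros lie in the open left half-plane. We call a real proper rational function $H$ *minimum-phase* if its zeros and poles lie in that half-plane and $H(0)>0$. Its *step response* $\phi$ is the inverse Laplace transform of $H(s)/s$, extended by zero to $t<0$. We set

$$
W(s)=-\frac{sH'(s)}{H(s)},\qquad \beta(y)=y\frac{d}{dy}\log|H(\mathrm iy)|=-\operatorname{Re}W(\mathrm iy).
$$

The Bode plot of the gain has slope $20\beta$ dB per decade. The symbol $*$ denotes convolution on $[0,\infty)$.

**Definition 1.1.** Problem $(P)$ consists in steering (1) from a given state with $\alpha=0$ to $\alpha=\alpha_f>0$ in minimum time, under the constraints $|I|\le I_{\max}$ and $|v_N|\le v_{\max}$. The other final states are free. Problem $(P_0)$ is the same problem with $D=0$ and without state constraints.

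We assume throughout that the equilibrium speed for $u=1$ and $D=0$ is positive. This is automatic if $F=0$.

### 1.2. Transfer function of the drive train

**Lemma 1.2.** *The linear system obtained from (1) by removing $\alpha$, $F$ and $D$ is asymptotically stable, and its transfer function $H$ from $u$ to $v_N$ is strictly proper and minimum-phase. The transfer functions of the elastic drive trains of order $n$ are exactly the functions $1/P$, where $P$ is Hurwitz of degree $n$ and $P(0)>0$.*

*Proof.* For $u=0$, the energy $\frac12(LI^2+\sum M_jv_j^2+\sum k_je_j^2)$ has derivative $-RI^2-\sum d_jv_j^2-\sum b_j\dot e_j^2$. If it is constant along a solution, then $I\equiv0$ and $f_j=k_je_j$ for $1\le j<N$. The equations then force $v_1,e_1,v_2,\dots$ to vanish in turn. Stability follows from LaSalle's principle.

For a solution proportional to $e^{st}$, with amplitudes $v_N=1$ and $f_N=0$, we have

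$$
f_{j-1}=f_j+(M_js+d_j)v_j,\qquad v_j=v_{j+1}+\frac{sf_j}{k_j+b_js},\qquad \frac V{H}=Kv_1+\frac{Ls+R}{K}f_0 .
$$

Hence $H(0)>0$, and the zeros of $H$ are among the numbers $-k_j/b_j$. If all the $b_j$ vanish, $1/H$ is a polynomial of degree $2N$.

The converse is Cauer's ladder synthesis [5]. By the continued fraction form of Routh's criterion [12, 5], the even and odd parts of a Hurwitz polynomial $P$ of even degree $n$ are coprime, and their ratio is

$$
r_0s+1/\big(r_1s+1/(r_2s+\dots+1/(r_{n-1}s))\big),\qquad r_j>0 .
$$

Take $K=R=1$, $b_j=d_j=0$, $L=r_0$, $M_j=r_{2j-1}$ and $k_j=1/r_{2j}$. The even and odd parts of $V/H$ are $v_1+Lsf_0$ and $f_0$, and their ratio is this continued fraction. So $1/H=P$ for a suitable $V>0$. ∎

### 1.3. The switching function

**Proposition 1.3.** *Problem $(P_0)$ has a unique optimal control, namely $u(t)=\operatorname{sign}\phi(t_f-t)$. Thus $\gamma_+$ is optimal for every $\alpha_f$ if and only if $\phi\ge0$. If $\phi$ changes sign at least $m$ times, the optimal control has at least $m$ switchings for all large $\alpha_f$.*

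*Proof.* We have $\alpha(T)=\alpha_0(T)+\int_0^T\phi(T-t)u(t)\,dt$, where $\alpha_0$ does not depend on $u$. The largest position at time $T$ is therefore $\alpha_0(T)+\int_0^T|\phi|$. Since $\phi$ is analytic and not identically zero on $(0,\infty)$, only $u=\operatorname{sign}\phi(T-\cdot)$ attains it. This largest position is continuous in $T$, vanishes at $0$ and tends to infinity. The minimum time is the first $T$ at which it equals $\alpha_f$, and this time tends to infinity with $\alpha_f$. ∎

## 2. Analysis of problem $(P_0)$ through the slope of the gain

### 2.1. Optimality of the $\gamma_+$ trajectory

For $T>0$, let $G_T(s)=\int_0^Te^{-st}\phi(t)\,dt$.

**Lemma 2.1.** *If $H$ is minimum-phase, then for all $T>0$ and $\sigma\ge0$,*

$$
\frac T2e^{-2\sigma T}\phi(T)^2+\sigma\int_0^Tte^{-2\sigma t}\phi^2\,dt=\frac1{2\pi}\int_{\mathbb R}\Big(\frac12+\operatorname{Re}W(\sigma+\mathrm iy)\Big)|G_T(\sigma+\mathrm iy)|^2dy. \tag{2}
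$$

*Proof.* The Laplace transform of $t\dot\phi$ is $-H'(s)=W(s)H(s)/s$. The rational function $W$ is proper, and its poles are zeros or poles of $H$. Hence

$$
t\dot\phi=W(\infty)\phi+w*\phi ,
$$

where $w\in L^1(0,\infty)$ has transform $W-W(\infty)$. Multiply by $e^{-2\sigma t}\phi$ and integrate over $[0,T]$. After an integration by parts, the left side becomes

$$
\frac T2e^{-2\sigma T}\phi(T)^2+\int_0^T\Big(\sigma t-\frac12\Big)e^{-2\sigma t}\phi^2\,dt .
$$

On the right side, causality allows us to replace $\phi$ by $\phi\mathbf 1_{[0,T]}$ and to integrate over $\mathbb R$. Plancherel's theorem then gives (2). ∎

This proof combines two classical devices: the dilation generator $t\,d/dt$ of virial identities, and the truncation argument of passivity theory. For $\sigma=0$, it is akin to Robinson's minimum delay property of minimum-phase signals [9], applied to $\phi$ and its dilates.

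**Theorem 2.2.** *Let $H$ be minimum-phase, with $\beta(y)\le1/2$ for all $y>0$. Then $\phi(t)>0$ for all $t>0$. In particular, if a drive train satisfies this slope condition, then $\gamma_+$ is the unique solution of $(P_0)$ for every $\alpha_f$.*

*Proof.* For $\sigma=0$, identity (2) reads

$$
T\phi(T)^2=\frac1{2\pi}\int_{\mathbb R}\big(1-2\beta(y)\big)|G_T(\mathrm iy)|^2dy .
$$

The function $1-2\beta$ is even, continuous, nonnegative and equal to $1$ at the origin. The function $G_T$ is entire and not identically zero. So $\phi(T)\ne0$ for every $T>0$. Since $\phi$ tends to $H(0)>0$, it is positive, and Proposition 1.3 applies. ∎

**Remark 2.3.** This is a general test for external positivity. Let $G$ be a real strictly proper rational function with a simple real pole $p$ of positive residue, whose other poles and zeros lie in $\operatorname{Re}s<p$. If $y|G(p+\mathrm iy)|^2$ is nonincreasing for $y>0$, then the impulse response of $G$ is positive. Indeed, Theorem 2.2 applies to $sG(s+p)$.

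For comparison, take $H=(1+2\zeta s+s^2)^{-N}$ with $\zeta<1$. By [11, Lemma 1], $H(s)/s$ is logarithmically completely monotonic if and only if $1+2Ne^{-\zeta t}\cos(t\sqrt{1-\zeta^2})\ge0$ for all $t\ge0$. This fails for large $N$. Theorem 2.2 applies for every $N$ when $\zeta\ge1/\sqrt2$, since then $\beta\le0$.

### 2.2. Sharpness of the slope

**Theorem 2.4.** *For every $a>1/2$ and every integer $m$, there is an elastic drive train with $\beta\le a$ for which the optimal control of $(P_0)$ has at least $m$ switchings for all large $\alpha_f$.*

We may assume $a<1$. We shall approximate, after rescaling, the function

$$
\Theta(t)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=1}s^{a-1}e^{ts+s^3/3}\,ds .
$$

Since $|e^{s^3/3}|=e^{1/3-y^2}$ for $s=1+\mathrm iy$, this function is real, entire and not identically zero, and it is $O(e^t)$ on $\mathbb R$, as is each of its derivatives. In the limit case $a=1/2$ it is a multiple of the square of a rescaled Airy function [8].

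**Lemma 2.5.** *For $a>1/2$, the function $\Theta$ changes sign infinitely often.*

*Proof.* Integrating the derivative of $s^ae^{ts+s^3/3}$ along the line gives $\Theta'''+t\Theta'+a\Theta=0$. Multiplying by $2\Theta$ and integrating, we get

$$
2\Theta\Theta''-\Theta'^2+t\Theta^2=(1-2a)\int_{-\infty}^t\Theta^2<0 .
$$

So all real zeros are simple. If $\Theta$ had no zero for large $t$, then $\rho=|\Theta|^{1/2}$ would be a positive solution of $\rho''+t\rho/4<0$ on a half-line. This contradicts Sturm's comparison theorem. ∎

*Proof of Theorem 2.4.* **Construction.** For even $n$, set

$$
J_n(x)=c_n\int_0^x\xi^{a-1}(1-\xi)^nd\xi,\qquad A_n(y)=\tfrac12\log J_n(y^2),
$$

where $c_n\in[a,n+1]$ is chosen so that $J_n(1)=1$. The function

$$
Q_n(x)=x^{-a}J_n(x)=c_n\int_0^1\xi^{a-1}(1-\xi x)^nd\xi
$$

is a positive polynomial of degree $n$. Hence $Q_n(y^2)=|P_n(\mathrm iy)|^2$ for a Hurwitz polynomial $P_n$ of degree $n$ with $P_n(0)>0$. By Lemma 1.2, $H_n=1/P_n$ belongs to an elastic drive train. As $A_n$ is increasing, its slope is $\beta=a-yA_n'\le a$.

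**Scaling limit.** Poisson's formula, that is, Bode's gain–phase relation [2], gives for $\operatorname{Re}s>0$

$$
\log\big(s^aP_n(s)\big)=\frac2\pi\int_0^\infty\frac{sA_n(y)}{s^2+y^2}\,dy=\Lambda_n^-(s)+\Lambda_n^+(s),
$$

where the two terms are the integrals over $(0,1)$ and $(1,\infty)$.

Since $\xi^{a-1}$ is decreasing, $1\ge J_n(x)\ge1-(1-x)^{n+1}\ge1-e^{-nx}$ on $[0,1]$. Hence $\int_0^1|A_n|=O(n^{-1/2})$. As $|s/(s^2+y^2)|\le1/\operatorname{Re}s$, we obtain

$$
|\Lambda_n^-(s)|\le Cn^{-1/2}/\operatorname{Re}s. \tag{3}
$$

For $y\ge1$ we have $0\le A_n(y)\le(n+1)\log(2y)$. For $y\ge2$, integration over $[3,4]$ gives $J_n(y^2)\ge2^{n-3}$. Define

$$
\mu_n=\frac2\pi\int_1^\infty\frac{A_n}{y^2}\,dy,\qquad \lambda_n^{-3}=\frac6\pi\int_1^\infty\frac{A_n}{y^4}\,dy .
$$

Then $\lambda_n$ is of exact order $n^{-1/3}$. Expanding the kernel gives, for fixed $s$,

$$
\Lambda_n^+(\lambda_ns)=\mu_n\lambda_ns-s^3/3+O(\lambda_n^2). \tag{4}
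$$

Let $\phi_n$ be the step response of $H_n$, and let $\Theta_n(t)=\lambda_n^{-a}\phi_n(\mu_n+t/\lambda_n)$. The two-sided Laplace transform of $\Theta_n$ is

$$
s^{a-1}\exp\big(\mu_n\lambda_ns-\Lambda_n^+(\lambda_ns)-\Lambda_n^-(\lambda_ns)\big).
$$

By (3) and (4), it converges pointwise to $s^{a-1}e^{s^3/3}$ on $\operatorname{Re}s=1$.

It is also uniformly bounded on this line. Indeed, $\operatorname{Re}\Lambda_n^+$ is the Poisson integral of an even function which is nondecreasing in $|y|$. On each vertical line it is therefore smallest on the real axis, and we can use (3) and the case $s=1$ of (4).

It follows that $\Theta_n\to\Theta$ in the sense of distributions. By Lemma 2.5, there are $m+1$ successive intervals on which $\Theta$ has alternating signs. Testing against nonnegative functions supported in them shows that $\phi_n$ changes sign at least $m$ times for large $n$. We conclude by Proposition 1.3. ∎

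## 3. Analysis of problem $(P_0)$ through the damping of the modes

### 3.1. The critical damping ratio

In this section the drive train is elastic, so that

$$
H(s)=H(0)\prod_{j=1}^n\frac{z_j}{s+z_j},\qquad z_j=|z_j|e^{\mathrm i\theta_j},\quad|\theta_j|<\pi/2 .
$$

The numbers $\cos\theta_j$ are the *damping ratios* of its modes.

**Definition 3.1.** For even $n$, the *critical damping ratio* $\zeta_n$ is the infimum of the $\zeta\in(0,1]$ with the following property: for every elastic drive train of order $n$ whose damping ratios are all at least $\zeta$, the trajectory $\gamma_+$ solves $(P_0)$ for every $\alpha_f$.

Suppose that all damping ratios are at least $\zeta\le1/\sqrt2$, and put $\varepsilon=1-2\zeta^2$. Then $\cos2\theta_j\ge-\varepsilon$. For $\sigma\ge0$ and $y\in\mathbb R$, write

$$
w_j=z_j+\sigma=|w_j|e^{\mathrm i\vartheta_j},\qquad x_j=\frac{y^2}{|w_j|^2},\qquad q_j=1+2x_j\cos2\vartheta_j+x_j^2 .
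$$

The angle $\vartheta_j$ lies between $0$ and $\theta_j$, and $|w_j|\ge\max(|z_j|,\sigma)$. Since $q_j=|1+y^2/w_j^2|^2$, we have

$$
|H(\sigma+\mathrm iy)|^2=H(\sigma)^2\prod_jq_j^{-1/2},\qquad 1-\varepsilon^2\le1-2\varepsilon x_j+x_j^2\le q_j\le(1+x_j)^2. \tag{5}
$$

Averaging $W(s)=\sum s/(s+z_j)$ over $s=\sigma\pm\mathrm iy$ gives $\operatorname{Re}W(\sigma+\mathrm iy)=W(\sigma)+\sum_j\Delta_j$, where

$$
\Delta_j=\operatorname{Re}\frac{z_jy^2}{w_j(w_j^2+y^2)}=\frac{|z_j|}{|w_j|}\,\frac{x_j\cos(3\vartheta_j-\theta_j)+x_j^2\cos(\theta_j-\vartheta_j)}{q_j}. \tag{6}
$$

**Proposition 3.2.**

*i) If all damping ratios are at least $\sin\big(\frac12\arcsin\frac n{n+1}\big)$, then $\beta\le1/2$ and $\phi>0$ on $(0,\infty)$. Hence $\zeta_n<1/\sqrt2$ for every even $n$.*

*ii) If $n=2$, then $\phi>0$ on $(0,\infty)$, so $\zeta_2=0$.*

*iii) If $n\ge4$, then $\zeta_n>0$.*

*Proof.* i) For $\sigma=0$, we have $\Delta_j=\frac12-\frac{1-x_j^2}{2q_j}$. The Cauchy–Schwarz inequality gives $2\varepsilon x+\sqrt{1-\varepsilon^2}\,(1-x^2)\le1+x^2$, so $q_j\ge\sqrt{1-\varepsilon^2}\,(1-x_j^2)$. Here $\sqrt{1-\varepsilon^2}=n/(n+1)$. Thus $\Delta_j\ge-1/(2n)$ and $\beta=-\sum\Delta_j\le1/2$, and Theorem 2.2 applies.

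ii) The energy $\dot\phi^2+z_1z_2(\phi-H(0))^2$ is strictly decreasing, and $\phi(0)=\dot\phi(0)=0$. So $|\phi(t)-H(0)|<H(0)$ for $t>0$.

iii) As $\zeta\to0$, the step response of $(1+2\zeta s+s^2)^{-n/2}$ converges locally uniformly to that of $(1+s^2)^{-n/2}$. The latter oscillates with an amplitude of order $t^{n/2-1}$, so it takes negative values. For $n=4$ it is $1-\cos t-\frac t2\sin t$. Lemma 1.2 and Proposition 1.3 give the result. ∎

**Theorem 3.3.** *As $n\to\infty$ through even values,*

$$
n(1-2\zeta_n^2)^2=\tfrac12\log n+O(\log\log n).
$$

*In particular,*

$$
\zeta_n=\frac1{\sqrt2}-\Big(\frac14+o(1)\Big)\sqrt{\frac{\log n}n}.
$$

The slope criterion alone gives a gap of order $n^{-1/2}$. To gain the logarithm we use identity (2) with $\sigma>0$.

In the next two subsections we put $\ell=n\varepsilon^2$, and we assume that $\frac14\log n\le\ell\le\log n$ and that $n$ is larger than an absolute constant. Thus $\ell\to\infty$ and $\varepsilon\ell^p\to0$ for each fixed $p$. The letters $c,C$ denote positive absolute constants.

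### 3.2. Damping above the threshold

**Lemma 3.4.** *If $\phi(T)=0$ for some $T>0$, then $n^{1/4}\le C\ell^{13}e^{\ell/2}$.*

*Proof.* Put

$$
B=(1-\varepsilon^2)^{-n/2}\le Ce^{\ell/2},\qquad\sigma_0=\ell^3\sqrt\varepsilon,\qquad\sigma_1=\ell^5\sqrt\varepsilon\le1 .
$$

By (5), $|H(\sigma+\mathrm iy)|^2\le BH(\sigma)^2$. We shall bound $\int_0^\infty e^{-2\sigma_1t}\phi^2dt$ from above, separately after and before $T$, and then from below.

Since $|\theta_j|\le\pi/3$ and $|3\vartheta_j-\theta_j|\le2|\theta_j|$, the numerator of the last fraction in (6) is at least $-\varepsilon x_j+x_j^2/2$. Also $q_j\ge1/2$. Hence

$$
\Delta_j\ge-\min(2\varepsilon x_j,\varepsilon^2). \tag{7}
$$

**Step 1: location of the poles.** By Theorem 2.2, $\beta$ exceeds $1/2$ somewhere. After rescaling time, $\beta(1)>1/2$. Take $\sigma=0$ and $y=1$, so that $x_j=|z_j|^{-2}$ and $\sum\Delta_j<-1/2$.

By (7), the positive $\Delta_j$ have sum at most $\ell$. If $x_j\ge2\varepsilon$, then $\Delta_j\ge x_j^2/(2q_j)\ge\frac18\min(1,x_j^2)$. Therefore $\sum_j\min(1,|z_j|^{-4})\le12\ell$. With the Cauchy–Schwarz inequality, this gives

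$$
\#\{j:|z_j|<1\}\le12\ell,\qquad\sum_{|z_j|\ge1}|z_j|^{-2}\le\frac{4\ell}\varepsilon. \tag{8}
$$

If $\Delta_j<0$, then $|\theta_j|>\pi/4$ and $x_j<\varepsilon$. By (7), the $x_j$ with $\Delta_j<0$ have sum at least $1/(4\varepsilon)$. Those smaller than $\varepsilon/(8\ell)$ contribute at most $1/(8\varepsilon)$. So at least $1/(8\varepsilon^2)$ indices, which we call *resonant*, satisfy

$$
|\theta_j|>\pi/4,\qquad1/\varepsilon\le|z_j|^2\le8\ell/\varepsilon .
$$

Now let $\sigma\in[0,1]$ and $y$ be arbitrary. For a resonant index,

$$
|w_j|\le2|z_j|,\qquad x_j\ge\varepsilon y^2/(32\ell). \tag{9}
$$

From (7), (8) and $12\ell\varepsilon^2\le1/4$, we also get

$$
\sum_j\max(-\Delta_j,0)\le\tfrac14+\ell\min(8y^2,1), \tag{10}
$$

$$
\sum_j|w_j|^{-2}\le16\ell/\varepsilon\qquad\text{if }\sigma\ge\sqrt\varepsilon. \tag{11}
$$

**Step 2: the integral after $T$.** Take $\sigma=\sigma_0$ and a resonant index $j$. The angle $\nu_j=|\theta_j-\vartheta_j|$ satisfies $\sin\nu_j=\sigma_0\sin|\theta_j|/|w_j|$. So $c\ell^{5/2}\varepsilon\le\nu_j\le C\ell^3\varepsilon$, and

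$$
\cos(3\vartheta_j-\theta_j)=\cos(2|\theta_j|-3\nu_j)\ge-\varepsilon+\sqrt{1-\varepsilon^2}\,\sin3\nu_j\ge\nu_j .
$$

By (5), (6) and (9),

$$
\Delta_j\ge\frac{\nu_jx_j+x_j^2/2}{2(1+x_j)^2}\ge c\min(\ell^{3/2}\varepsilon^2y^2,1).
$$

The resonant terms thus have sum at least $c\min(\ell^{3/2}y^2,\varepsilon^{-2})\ge\ell\min(8y^2,1)$. With (10), this gives $\sum\Delta_j\ge-1/4$ for all $y$. Since $\phi(T)=0$, identity (2) yields $\sigma_0T\ge W(\sigma_0)+1/4$.

Let $\tau(\sigma)=W(\sigma)/\sigma=-(\log H)'(\sigma)=\sum1/w_j$. By (11), on $[\sigma_0,\sigma_1]$ we have $\tau'=-\sum\operatorname{Re}w_j^{-2}\le16\ell$. Hence, on this interval,

$$
T-\tau(\sigma)\ge\frac1{4\sigma_0}-16\ell\ge\frac1{8\sigma_0}.
$$

By Plancherel's theorem, $\int_0^\infty e^{-2\sigma_0t}\phi^2dt\le BH(\sigma_0)^2/(2\sigma_0)$. Therefore

$$
\int_T^\infty e^{-2\sigma_1t}\phi^2dt\le\frac{BH(\sigma_1)^2}{2\sigma_0}\exp\Big(-2\int_{\sigma_0}^{\sigma_1}(T-\tau)\,d\sigma\Big)\le BH(\sigma_1)^2, \tag{12}
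$$

because the exponential is at most $e^{-(\ell^2-1)/4}\le2\sigma_0$.

**Step 3: the integral before $T$.** Let $0<\sigma\le1$. If $|y|\ge\ell$, then (9) gives $x_j\ge4\varepsilon$, and so $q_j\ge1+x_j^2/2$, for each resonant index. By Bernoulli's inequality, the product of the $q_j^{1/2}$ over these indices is at least $cy^4/\ell^2$. Hence (5) gives

$$
\int_{\mathbb R}|H(\sigma+\mathrm iy)|^2dy\le C\ell BH(\sigma)^2 .
$$

As $\phi(0)=\phi(T)=0$, the function $sG_T(s)$ is the transform of $\dot\phi\mathbf 1_{[0,T]}$, while $H$ is that of $\dot\phi$. By Plancherel's theorem, the same bound therefore holds for $\int y^2|G_T(\sigma+\mathrm iy)|^2dy$.

Put $E(\sigma)=\int_0^Te^{-2\sigma t}\phi^2dt$. Identity (2) and inequality (10) now give

$$
-\frac\sigma2E'(\sigma)\ge\Big(\frac14+W(\sigma)\Big)E(\sigma)-C\ell^2BH(\sigma)^2 .
$$

Equivalently, $(\sqrt\sigma\,E/H^2)'\le C\ell^2B/\sqrt\sigma$. Integrating from $0$, we obtain

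$$
E(\sigma_1)\le C\ell^2BH(\sigma_1)^2. \tag{13}
$$

**Step 4: the lower bound.** By (5) and (11), $|H(\sigma_1+\mathrm iy)|^2\ge H(\sigma_1)^2e^{-16\ell y^2/\varepsilon}$. Keeping only $|y|\le\sqrt{\varepsilon/\ell}$ in Plancherel's formula, we find

$$
\int_0^\infty e^{-2\sigma_1t}\phi^2dt\ge c\,\frac{\sqrt{\varepsilon/\ell}}{\sigma_1^2}H(\sigma_1)^2\ge c\,n^{1/4}\ell^{-11}H(\sigma_1)^2 .
$$

Comparison with (12) and (13) proves the lemma. ∎

### 3.3. Damping below the threshold

**Lemma 3.5.** *Let $H(s)=(1+2\zeta s+s^2)^{-n/2}$. If $\phi\ge0$, then $e^{\ell/2}\le Cn^{1/4}\log^3n$.*

*Proof.* Let $\psi(y)=\log H(\mathrm iy)$, with $\psi(0)=0$, and let $y_0=\sqrt\varepsilon$. We have $\psi'(0)=-\mathrm in\zeta$, $\psi''(0)=n\varepsilon$, and $|\psi'''|\le Cn$ for $|y|\le1/2$. So $|\psi''|\le Cny_0$ for $|y|\le2y_0$. Since

$$
\operatorname{Re}\psi(y)=-\frac n4\log(1-2\varepsilon y^2+y^4),
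$$

we have $|H(\mathrm iy_0)|\ge e^{\ell/4}$ and $\psi'(y_0)=-\mathrm it_0$, with $t_0$ real and $|t_0|\le Cn$.

Choose $\eta=c(ny_0)^{-1/2}$ with $c$ so small that $\eta^2|\psi''|\le1/10$ on $[-2y_0,2y_0]$. Note that $\eta=o(y_0)$. Let $\chi\ge0$ be the Fejér kernel whose Fourier transform is $\hat\chi(\xi)=\max(1-|\xi|/\eta,0)$, and set

$$
X(y)=\int_0^\infty\chi(t_0-t)e^{-\mathrm iyt}\phi(t)\,dt .
$$

If $\phi\ge0$, then $|X(y_0)|\le X(0)$.

The Fourier transform of $\phi$ is $\pi\delta_0+\operatorname{pv}H(\mathrm iy)/(\mathrm iy)$. Thus

$$
X(y_0)=\frac1{2\pi}\int_{-\eta}^\eta\hat\chi(\xi)\,\frac{e^{\mathrm i\xi t_0+\psi(y_0+\xi)}}{\mathrm i(y_0+\xi)}\,d\xi .
$$

The exponent differs from $\psi(y_0)$ by at most $1/20$, so $|X(y_0)|\ge c\,\eta e^{\ell/4}/y_0$. On $[0,\eta]$ we have $\operatorname{Re}\psi\le1/20$ and $|\xi t_0+\operatorname{Im}\psi(\xi)|\le Cn\xi$. Hence

$$
X(0)=\frac12+\frac1\pi\int_0^\eta\hat\chi(\xi)\,\frac{\operatorname{Im}e^{\mathrm i\xi t_0+\psi(\xi)}}\xi\,d\xi\le\frac12+C\int_0^1\min(n,1/\xi)\,d\xi\le C\log n .
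$$

Since $y_0/\eta=Cn^{1/8}\ell^{3/8}$, we get $e^{\ell/4}\le Cn^{1/8}\ell^{3/8}\log n$, and the lemma follows. ∎

*Proof of Theorem 3.3.* Let $n$ be large. For $\ell=\frac12\log n-27\log\log n$, Lemma 3.4 shows that $\phi$ has no zero on $(0,\infty)$, so $\phi>0$ there. For $\ell=\frac12\log n+7\log\log n$, Lemmas 3.5 and 1.2 provide an elastic drive train for which $\phi$ takes a negative value.

The property in Definition 3.1 is monotone in $\zeta$. By Proposition 1.3, $n(1-2\zeta_n^2)^2$ therefore lies between these two values of $\ell$. The second formula follows from $1-2\zeta^2\sim2\sqrt2\,(1/\sqrt2-\zeta)$ as $\zeta\to1/\sqrt2$. ∎

## 4. Analysis of problem $(P)$ with aerodynamic drag

### 4.1. Persistence of optimality

Suppose that $\phi>0$ on $(0,\infty)$, as in Theorem 2.2 or Proposition 3.2 i) and ii). Let $h=\dot\phi$. Let $g$ be the impulse response, in the linear system of Lemma 1.2, from a force applied to the last mass to $v_N$. Both functions decay exponentially. Set

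$$
\kappa=\sup_{t>0}\frac1{\phi(t)}\int_0^t|h|,\qquad\delta_*=\frac1{\|g\|_1+\kappa\,\|1*g\|_\infty}.
$$

The ratio defining $\kappa$ is continuous, equals $1$ for small $t$ and has a finite limit at infinity. So $\kappa<\infty$ and $\delta_*>0$. The constant $\delta_*$ depends neither on the distance nor on the initial state.

**Proposition 4.1.** *Assume that $\phi>0$ on $(0,\infty)$ and that $D$ has Lipschitz constant $\delta<\delta_*$ on $[-v_{\max},v_{\max}]$. If $\gamma_+$ reaches $\alpha_f$ while satisfying the state constraints, then it is the unique solution of $(P)$.*

*Proof.* Let an admissible control $u$ reach $\alpha_f$ at a time $T$ no later than $\gamma_+$ does. Let $\omega=v_N^+-v_N$ be the difference of the speeds, where $+$ refers to $\gamma_+$. On $[0,T]$ we can write $D(v_N^+)-D(v_N)=\lambda\omega$, with $\lambda$ measurable and $|\lambda|\le\delta$. Then

$$
\omega=h*(1-u)-g*(\lambda\omega). \tag{14}
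$$

Put $\tilde\lambda(t)=\lambda(T-t)$. Let $p$ solve the adjoint equation $p=g*(1-\tilde\lambda p)$ on $[0,T]$, and let $\Phi=h*(1-\tilde\lambda p)$. We have $\|p\|_\infty\le\|1*g\|_\infty/(1-\delta\|g\|_1)$, so $\kappa\delta\|p\|_\infty<1$. Therefore

$$
\Phi(t)\ge\big(1-\kappa\delta\|p\|_\infty\big)\phi(t)>0,\qquad0<t\le T .
$$

Convolve (14) with $1-\tilde\lambda p$ and evaluate at $T$. The term $(p*(\lambda\omega))(T)$ appears on both sides and cancels, which leaves

$$
\alpha^+(T)-\alpha_f=\int_0^T\omega\,dt=\int_0^T\Phi(T-t)\big(1-u(t)\big)\,dt .
$$

The left side is nonpositive by the choice of $T$. Hence $u=1$ almost everywhere. ∎

### 4.2. Case study

The solar car of [3] has, in SI units, $N=1$, $L=0.05$, $R=0.03$, $M_1=250$ and $K=2.7/0.33$. The poles of $H$ are $-0.3\pm\mathrm i\Omega$, with $2.29<\Omega<2.30$.

Each negative lobe of $h$ is the preceding positive lobe multiplied by $-r$, where $r=e^{-0.3\pi/\Omega}<2/3$. Thus $\kappa\le(1+r)/(1-r)<5$. The transform of $g$ is $(Ls+R)/(LM_1s^2+RM_1s+K^2)$, and its partial fractions give

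$$
\|g\|_1\le\frac{1.01}{0.3M_1}<0.0135,\qquad\|1*g\|_\infty\le\frac R{K^2}+\frac1{M_1\Omega}<0.0022 .
$$

Hence $\delta_*>40$. The drag is $D(v)=0.5172\,|v|v$, whose Lipschitz constant for speeds up to 120 km/h is less than $35$. Proposition 4.1 therefore applies. It replaces the graphical verification in [3, Section 2.5] by a proof, valid for every distance and initial state for which $\gamma_+$ respects the bounds.

## 5. Conclusion

The optimality of full throttle, from which the synthesis of [3] starts, can be lost with a single elastic shaft. For the linear problem without state constraints, two conditions guarantee it in every order: a gain which rises by at most 10 dB per decade or, for elastic drive trains, damping ratios of at least $1/\sqrt2$. Both constants are sharp, although neither condition is necessary for an individual vehicle, as the case $n=2$ shows. Under either condition, an admissible full throttle trajectory remains optimal for a drag below the explicit bound of Section 4.

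We have not treated the case where $\gamma_+$ violates a state constraint. For an elastic drive train the speed constraint has order $n$, so for $n\ge4$ the junction analysis of [3], which covers orders 1 and 2, would have to be extended.
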